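# Smoothed Linear Convergence of Parallel Majorization Minimization with Dynamically Restricted Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaganovsky, Odinaka, Carlson and Carin introduced a parallel majorization-minimization method for nonconvex problems and showed that its iterates have a stationary limit point. We strengthen this guarantee for the same algorithm, with twice continuously differentiable losses and any compact convex feasible set. Every limit point is stationary. For almost every linear perturbation of the objective, the whole sequence converges linearly from every initial point. For a random perturbation, the expected number of iterations that are not $\varepsilon$-stationary is $O(\log(1/\varepsilon))$, compared with the worst-case order $\varepsilon^{-2}$. No Łojasiewicz inequality, error bound or semialgebraic structure is assumed. The constant is explicit: under Gaussian noise of standard deviation $\sigma$, with $d$ nonconvex directions among $p$, it is polynomial in $p$ for fixed $d$ and grows as $\sigma^{-\min\{d+1,p\}}$. This exponent is optimal.

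## 1 Introduction

The subject of this paper is the problem

$$\min_{\theta\in\Omega_F}\ \mathcal C(\theta),\qquad \mathcal C(\theta)=\sum_{m=1}^M f_m(\theta^Tx_m),\tag{1}$$

where $\Omega_F\subset\mathbb R^p$ is a compact convex set of diameter $D>0$, and each $f_m:\mathbb R\to\mathbb R$ is twice continuously differentiable with $\inf f_m''>-\infty$. A separable penalty is included in (1) as $p$ terms whose vectors $x_m$ are the coordinate vectors. These assumptions hold throughout.

In *majorization-minimization* (**MM**), one repeatedly minimizes an upper bound of the objective (Lange et al., 2000). Kaganovsky et al. (2016) use convex bounds that are valid on a domain that changes at each iteration, and they split these bounds over processors by the decomposition of De Pierro (1995). Their main result (Theorem 3.3) is that every sequence generated by this method, **PMM-DRD**, has a stationary limit point. It gives no rate and does not show that the sequence converges.

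For block MM methods, the general iteration bound is now $\tilde O(\varepsilon^{-2})$ (Li et al., 2023; Lyu and Li, 2025). On a fixed instance, descent methods satisfy the slightly better bound $o(\varepsilon^{-2})$ (Gratton et al., 2024). With constraints and unrestricted dimension, no deterministic first-order method improves the exponent (Hamaguchi et al., 2026). Convergence of the whole sequence is usually derived from a *Kurdyka–Łojasiewicz* (**KL**) inequality (Attouch et al., 2013; Bolte and Pauwels, 2016). That approach needs structure such as analyticity, and its rates involve an exponent and a constant that are rarely known.

A second line of work concerns typical instances. Almost every linear perturbation makes a problem nondegenerate, in senses that depend on the setting (Spingarn and Rockafellar, 1979; Drusvyatskiy and Lewis, 2011; Drusvyatskiy et al., 2016). For semialgebraic problems this yields convergence of randomly initialized proximal methods to local minimizers (Davis and Drusvyatskiy, 2022). These results do not bound the number of iterations. *Smoothed analysis* (Spielman and Teng, 2004) has given quantitative bounds for special classes, including low-rank quasi-concave minimization (Kelner and Nikolova, 2007), matrix games (Anagnostides and Sandholm, 2024), and gradient descent on radially monotone functions (Cortild and Cartis, 2026). We know of no smoothed bound logarithmic in $1/\varepsilon$ for general smooth nonconvex objectives.

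Our contributions are the following:

- We give a simple condition on the domains under which *every* limit point is stationary. The domain rule of Kaganovsky et al. satisfies it.
- For almost every linear perturbation, all runs of the unchanged algorithm converge linearly. In contrast to the KL and semialgebraic results, we need no further regularity of $f_m$ or $\Omega_F$.
- We bound the expected number of iterations by an explicit multiple of $\log(1/\varepsilon)$, even if the initial point is chosen after the perturbation is seen. Nonconvexity enters through one geometric quantity, the Wills functional. For the sigmoid-loss support vector machine, this quantity has a bound that involves neither $p$ nor $M$.
- We prove a lower bound that matches the dependence on $\varepsilon$ and on the noise level, for every number of nonconvex directions.
- With one random trial point per iteration, the limit is almost surely a strict local minimizer, again for almost every perturbation.

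The rates concern typical or average perturbations. We claim no better worst-case rate for exceptional instances.

## 2 Majorization Minimization on Restricted Domains

### 2.1 Overview of the Method

We recall the algorithm of Kaganovsky et al. Unmarked vector norms are Euclidean, and $[x]_+=\max\{x,0\}$.

At a point $\theta^{(t)}\in\Omega_F$, put $z_m=x_m^T\theta^{(t)}$ and choose $-\infty\le a_m<z_m<b_m\le\infty$. The majorization domain is

$$\Omega_M^{(t)}=\{\theta:\ a_m\le\theta^Tx_m\le b_m\ \text{for all }m\}.$$

Let $c_m=\inf_{[a_m,b_m]}f_m''$. On $[a_m,b_m]$ define

$$\tilde f_m(z)=f_m(z)+\tfrac12[-c_m]_+(z-z_m)^2,$$

and continue $\tilde f_m$ beyond each finite endpoint by its second-order Taylor polynomial there.

Split the variables into blocks $\theta^1,\dots,\theta^K$, with corresponding subvectors $x_m^k$ and weights $r_m^k=\|x_m^k\|_1/\|x_m\|_1$. The surrogate is

$$\mathcal S_t(\theta)=\sum_m\ \sum_{k:\,x_m^k\ne0}r_m^k\,\tilde f_m\!\left(z_m+\frac{(\theta^k-\theta^{k(t)})^Tx_m^k}{r_m^k}\right).\tag{2}$$

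Constant terms, for which $x_m=0$, are discarded. When $K>1$, we take $\Omega_F$ to be a product over the blocks, so that (2) can be minimized in parallel. The update is

$$\tilde\theta^{(t)}\in\arg\min_{\Omega_F}\mathcal S_t,\qquad \theta^{(t+1)}=\theta^{(t)}+s_t(\tilde\theta^{(t)}-\theta^{(t)}),\tag{3}$$

where $s_t$ is the largest number in $(0,1]$ for which $\theta^{(t+1)}\in\Omega_M^{(t)}$. A **run** is any sequence produced by (3), with any initial point, blocks, domains and choice of minimizers.

### 2.2 Margins and Guaranteed Decrease

**Definition** The **margin** at iteration $t$ is

$$\rho_t=\min\left\{1,\ \operatorname{dist}\big(\theta^{(t)},\mathbb R^p\setminus\Omega_M^{(t)}\big)/D\right\}.$$

Let $J_m$ be the set of numbers within $D\|x_m\|_1$ of $\{\theta^Tx_m:\theta\in\Omega_F\}$. Fix $H>0$ such that

$$H\ge\sum_mL_m\|x_m\|_1^2,\qquad L_m=\max_{J_m}|f_m''|+[-\inf f_m'']_+.\tag{4}$$

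The iteration (3) does not use $H$.

Write $\Pi$ for the projection onto $\Omega_F$ and $N_F(\theta)$ for the normal cone, and set $\partial\mathcal C(\theta)=\nabla\mathcal C(\theta)+N_F(\theta)$. A point is **stationary** if $0\in\partial\mathcal C(\theta)$. Under a constraint qualification this is the KKT condition. Define

$$\theta^+=\Pi\big(\theta-\nabla\mathcal C(\theta)/H\big),\qquad \gamma(\theta)=H\|\theta^+-\theta\|,$$

$$G(\theta)=\max_{y\in\Omega_F}\left\{\nabla\mathcal C(\theta)^T(\theta-y)-\tfrac H2\|y-\theta\|^2\right\}.$$

Thus $\gamma$ is the norm of the usual gradient mapping, and it equals $\|\nabla\mathcal C\|$ when the projection is inactive. Both $\gamma$ and $G$ are continuous and vanish exactly at stationary points. We call $\theta$ **$\varepsilon$-stationary** if $\gamma(\theta)<\varepsilon$.

**Lemma 2.1** *The surrogate $\mathcal S_t$ is convex, agrees with $\mathcal C$ to first order at $\theta^{(t)}$, majorizes $\mathcal C$ on $\Omega_M^{(t)}$, and satisfies $\nabla^2\mathcal S_t\preceq HI$ on $\Omega_F$. Every run satisfies*

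$$\mathcal C(\theta^{(t+1)})\le\mathcal C(\theta^{(t)})-s_tG(\theta^{(t)}),\qquad s_t\ge\rho_t.\tag{5}$$

*For every $\theta\in\Omega_F$,*

$$\gamma(\theta)^2\le2HG(\theta),\qquad G(\theta)\le\mathcal C(\theta)-\mathcal C(\theta^+)\le3G(\theta),\qquad \operatorname{dist}(0,\partial\mathcal C(\theta^+))\le2\gamma(\theta).\tag{6}$$

All proofs are in the supplementary material that follows the references.

### 2.3 Tilted Problems

For $v\in\mathbb R^p$, the **tilted** objective is

$$\mathcal C_v(\theta)=\mathcal C(\theta)-v^T\theta.$$

It has the form (1), with one additional linear term, and the same $H$ serves for every $v$. When the algorithm is applied to $\mathcal C_v$, the symbols $\theta^+$, $\gamma$ and $G$ refer to $\mathcal C_v$.

Tilts often arise from the data. If the losses have the form $b(z)-y_mz$, as in least squares and generalized linear models, then noise in the responses $y_m$ is a tilt. So is a shift of the center of a quadratic penalty.

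## 3 Convergence Analysis

A descent method can be slow only if the objective takes many different values at nearly stationary points. The size of this set of values is the subject of quantitative Sard theory (Yomdin, 1983), which requires many derivatives. We control it instead by averaging over the tilt.

Choose a symmetric matrix $A$ and a number $0<\nu\le H$ such that

$$A\succeq\nu I,\qquad \nabla^2\mathcal C\succeq-A\quad\text{on }\Omega_F.\tag{7}$$

One may always take $A=HI$. If $v$ has a probability density $\varphi$, define

$$W=\int_{\mathbb R^p}\ \sup_{\theta\in\Omega_F}\varphi(u-2A\theta)\,du.\tag{8}$$

For Gaussian $\varphi$, this is the Wills functional of a scaled copy of $A\Omega_F$. It can be estimated by the following result.

**Theorem 3.1 (McMullen, 1991; Vitale, 1996)** *If $B\subset\mathbb R^p$ is nonempty and compact, and $g$ is a standard Gaussian vector with density $\varphi_1$, then*

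$$\int\sup_{b\in B}\varphi_1(u-b)\,du=\mathbb E\exp\Big(\sup_{b\in B}\big(g^Tb-\tfrac12\|b\|^2\big)\Big)\le\exp\Big(\mathbb E\sup_{b\in B}g^Tb\Big).$$

The next lemma is the main step of our analysis.

**Lemma 3.2** *For each $\varepsilon>0$ there is a measurable function $n_\varepsilon(v)$, with $\mathbb E\,n_\varepsilon(v)\le eW$, such that the set*

$$\{\mathcal C_v(\theta):\ \theta\in\Omega_F,\ \operatorname{dist}(0,\partial\mathcal C_v(\theta))\le\varepsilon\}$$

*is covered by at most $n_\varepsilon(v)$ intervals of length $8p^2\varepsilon^2/\nu$. Moreover, the expected number of stationary points of $\mathcal C_v$ is at most $W$.*

The proof parametrizes the graph of $\partial\mathcal C$ as in Minty (1962), so that the subgradient becomes a nonexpansive function of the parameter. Because the Lipschitz constant is one, a comparison of volumes loses only a factor $e$, in every dimension.

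The same parametrization gives, for almost every tilt, the two properties that Luo and Tseng (1993) assume in their theory of linear convergence: separation of the stationary values and an error bound.

**Lemma 3.3** *For Lebesgue-almost every $v$, the function $\mathcal C_v$ has finitely many stationary points, and their objective values are distinct. Furthermore, there is $c_v>1$ such that for every $\theta\in\Omega_F$ some stationary point $\theta^*$ satisfies*

$$\|\theta-\theta^*\|\le c_v\gamma(\theta),\qquad|\mathcal C_v(\theta)-\mathcal C_v(\theta^*)|\le c_vG(\theta).\tag{9}$$

To measure complexity, let

$$T_v(\varepsilon)=\sup_{\text{runs on }\mathcal C_v}\ \sum_{t:\ \gamma(\theta^{(t)})\ge\varepsilon}\rho_t,\qquad \Delta_v=\max_{\Omega_F}\mathcal C_v-\min_{\Omega_F}\mathcal C_v.$$

If all margins are at least $\rho$, then at most $T_v(\varepsilon)/\rho$ iterates of the entire run fail to be $\varepsilon$-stationary. Upper bounds on $\mathbb E\,T_v$ are proved for a measurable majorant of $T_v$. Our main result is the following.

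**Theorem 3.4 (Global linear convergence)**

*(a) For every $v$, including $v=0$, all limit points of a run with $\sum_t\rho_t=\infty$ are stationary.*

*(b) For almost every $v$, every run with $\sum_t\rho_t=\infty$ converges to a stationary point $\theta^*$. If $\inf_t\rho_t>0$, then $\|\theta^{(t)}-\theta^*\|=O(q^t)$ for some $q<1$.*

*(c) If $v$ has density $\varphi$ and $0<\varepsilon\le HD$, then*

$$\mathbb E\,T_v(\varepsilon)\le730\,p^2\,\frac H\nu\,W\log_2\frac{2HD}{\varepsilon}+\frac{\mathbb E\,\Delta_v}{HD^2}.\tag{10}$$

**Remark** Freely chosen domains need some condition. Take $\mathcal C(\theta)=\theta$ on $[0,1]$, start at $1$, and use intervals of radius $\rho_t$ with $\sum_t\rho_t<1$. The run converges to the nonstationary point $1-\sum_t\rho_t$. The words "almost every" are also needed in (b), since for the zero objective every feasible sequence is a run.

For Gaussian tilts, (10) can be expressed through the negative curvature. Let $A_0\succeq0$ satisfy $\nabla^2\mathcal C\succeq-A_0$ on $\Omega_F$, and let $\kappa_1\ge\dots\ge\kappa_p$ be its eigenvalues. An admissible choice is

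$$A_0=\sum_m[-\inf f_m'']_+\,x_mx_m^T,\tag{11}$$

to which convex terms contribute nothing. Put

$$\Phi=\min_{0\le d\le p}\ \prod_{j\le d}\Big(1+\frac{\kappa_jD}{\sigma}\Big)\cdot\exp\bigg(\frac{2D}{\sigma}\Big(\sum_{j>d}\kappa_j^2\Big)^{1/2}\bigg).$$

**Corollary 3.5** *Let $v$ be centered Gaussian with covariance $\sigma^2I$, and let $0<\sigma,\varepsilon\le HD$. For an absolute constant $c$,*

$$\mathbb E\,T_v(\varepsilon)\le c\,\min\left\{p^3\,\frac{HD}{\sigma}\,\Phi,\ \ p^2\Big(1+\frac{HD}{\sigma}\Big)^p\right\}\log_2\frac{2HD}{\varepsilon}+\frac{\Delta_0}{HD^2}.$$

*In particular, if $A_0$ has rank $d$ and $\kappa_1\le H$, the coefficient of the logarithm is at most $c\,p^3(1+HD/\sigma)^{\min\{d+1,p\}}$.*

The limit in Theorem 3.4 need not be a local minimizer, because a run may start at a saddle point. A small addition removes this possibility. At iteration $t$, draw a standard Gaussian vector $g_t$ independent of the past and form the trial point

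$$\Pi\big(\theta^{(t)}-\nabla\mathcal C_v(\theta^{(t)})/H+\tau_tg_t\big),\qquad\tau_t=\gamma(\theta^{(t)})+2^{-t}.\tag{12}$$

Replace $\theta^{(t+1)}$ by this point if doing so lowers the objective.

**Theorem 3.6 (Local minimizers)** *The bound (10) remains valid with the trial points (12). For almost every $v$, a run with trial points and $\inf_t\rho_t>0$, from any initial point, almost surely converges linearly to a strict local minimizer of $\mathcal C_v$ on $\Omega_F$.*

## 4 Margins of the Majorization Domains

Algorithm 4.1 of Kaganovsky et al. has two parameters $\alpha,\beta\in(0,1)$. Let $\chi<0$ be a minimum value of $f_m''$. The interval $[a_m,b_m]$ is the whole line except in two cases:

- If $0<|f_m''(z_m)|<\alpha|\chi|$, each endpoint lies a fraction $\beta$ of the way from $z_m$ to the nearest minimum point of $f_m''$ with value $\chi$ on that side.
- If $\alpha|\chi|\le f_m''(z_m)\le|\chi|$, the zeros of $f_m''$ are used in place of these points.

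An endpoint is infinite if there is no such point on its side. If finitely many values $\chi$ are stored, the resulting intervals are intersected. Convex terms impose no restriction.

**Lemma 4.1** *Under this rule $\rho_t\ge\rho>0$, where $\rho$ does not depend on $t$, the initial point, the blocks or the tilt. For the sigmoid loss with $\|x_m\|\le1$ and a convex penalty, one may take*

$$\rho=\min\left\{1,\ \frac{\beta\min\{\alpha,1-\alpha\}}{3D}\right\}.$$

All parts of Theorem 3.4 therefore apply to the algorithm as published.

## 5 Examples and a Matching Lower Bound

Our first example is the sigmoid-loss support vector machine

$$\frac1M\sum_m\big(1-\tanh(y_m\theta^Tx_m)\big)+\lambda\|\theta\|^2,\qquad\|x_m\|\le1,\quad y_m=\pm1,\quad\lambda>0.$$

A tilt moves the center of the penalty to $v/(2\lambda)$. We may take $H=2p(1+\lambda)$. The matrix (11) has trace at most one, so $\sum_{j>d}\kappa_j^2\le1/(d+1)$. Choosing $d=\min\{p,\lfloor(D/\sigma)^{2/3}\rfloor\}$ gives

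$$\log\Phi\le(D/\sigma)^{2/3}\big(2+\log(1+D/\sigma)\big).$$

For fixed $D$, $\sigma$ and $\lambda$, the coefficient of $\log(1/\varepsilon)$ is thus polynomial in $p$ and uniform over all data sets, although $A_0$ may have full rank. If instead $\sigma$ is proportional to $p^{-1/2}$, so that $\mathbb E\|v\|^2$ stays fixed, the coefficient is $\exp(O(p^{1/3}\log p))$.

Our second example is least squares with a nonconvex penalty. Suppose the responses carry independent Gaussian noise of variance $\sigma_0^2$, and the data matrix $X$ satisfies $XX^T\succeq s^2I$ with $s>0$. The noise is then a Gaussian tilt of covariance $\sigma_0^2XX^T$. It contains an independent summand of covariance $\sigma_0^2s^2I$. Conditioning on the remainder, Corollary 3.5 applies with $\sigma=\min\{\sigma_0s,HD\}$, and no artificial perturbation is needed.

Finally, we show that the dependence on the nonconvex rank cannot be improved.

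**Theorem 5.1** *There is an absolute constant $c\ge3$ with the following property. Let $0\le d\le p-1$, and put*

$$H=cp,\qquad a=\sigma\sqrt{2p},\qquad\mu=16a(80a)^d.$$

*Suppose that $a\le1/160$ and $176H^2\mu\le1$. Then there is a problem (1) on $[-1,1]^p$ that satisfies (4), admits a matrix $A_0$ of rank $d$ with $\kappa_1\le H$, and behaves as follows. With probability at least $1/2$ over a centered Gaussian tilt of covariance $\sigma^2I$, there is an initial point from which every run has*

$$\gamma(\theta^{(t)})\ge\frac{\mu}{80}\exp(-178H\mu t)\qquad\text{for all }t\ge0.$$

Unrestricted domains have $\rho_t=1$. Hence, for fixed $p$, small $\sigma$ and $\varepsilon\le\sigma^{2p}$, these problems have

$$\mathbb E\,T_v(\varepsilon)=\Theta\big(\sigma^{-(d+1)}\log(1/\varepsilon)\big).$$

This matches the exponent $\min\{d+1,p\}$ of Corollary 3.5, with $d=p-1$ also covering the case of full rank. Taking $d=p-1$ and $a=1/160$ shows that, without a restriction on the nonconvexity, no bound polynomial in $p$, $1/\sigma$ and $\log(1/\varepsilon)$ is possible.

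We do not claim that the powers of $p$ are optimal. Perturbations of the features inside nonlinear losses are not covered by our analysis.

## Supplementary Material

### A. Proof of Lemma 2.1

We have $\tilde f_m''(z)=f_m''(\bar z)+[-c_m]_+\ge0$, where $\bar z$ is the point of $[a_m,b_m]$ nearest to $z$. So $\mathcal S_t$ is convex. First-order agreement follows by differentiating (2). Jensen's inequality gives $\mathcal S_t(\theta)\ge\sum_m\tilde f_m(\theta^Tx_m)$, which is at least $\mathcal C(\theta)$ on $\Omega_M^{(t)}$.

For $\theta\in\Omega_F$, each argument $z$ of $\tilde f_m$ in (2) lies in $J_m$. So does $\bar z$, which lies between $z$ and $z_m$. Hence the $k$th diagonal block of $\nabla^2\mathcal S_t$ has norm at most

$$\sum_mL_m\|x_m^k\|^2/r_m^k\le\sum_mL_m\|x_m\|_1^2\le H.$$

The other blocks vanish. Likewise $\|\nabla^2\mathcal C\|\le H$ on $\Omega_F$.

It follows that $\mathcal S_t(\tilde\theta^{(t)})\le\mathcal C(\theta^{(t)})-G(\theta^{(t)})$. Convexity and majorization give the first part of (5). The second part holds because $\|\tilde\theta^{(t)}-\theta^{(t)}\|\le D$.

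For (6), let $h=\theta^+-\theta$. The maximum defining $G$ is attained at $\theta^+$, and

$$-\nabla\mathcal C(\theta)-Hh\in N_F(\theta^+).$$

Testing this inclusion against $\theta$ gives $-\nabla\mathcal C(\theta)^Th\ge H\|h\|^2$. Thus $G\ge H\|h\|^2/2=\gamma^2/(2H)$. Taylor's theorem gives

$$G\le\mathcal C(\theta)-\mathcal C(\theta^+)\le G+H\|h\|^2\le3G.$$

Finally, $\nabla\mathcal C(\theta^+)-\nabla\mathcal C(\theta)-Hh$ belongs to $\partial\mathcal C(\theta^+)$ and has norm at most $2\gamma$. ∎

### B. Proof of Lemma 3.2

*Parametrization.* Write $\|h\|_A^2=h^TAh$ and $\|u\|_*^2=u^TA^{-1}u$. For $u\in\mathbb R^p$, define

$$\vartheta(u)=\arg\min_{\theta\in\Omega_F}\big\{\mathcal C(\theta)+\|\theta\|_A^2-u^T\theta\big\},\qquad w(u)=u-2A\vartheta(u).$$

By (7), the function being minimized has Hessian at least $A$. So its minimizer is unique, and $w(u)\in\partial\mathcal C(\vartheta(u))$. Conversely, if $w_0\in\partial\mathcal C(\theta)$, then $u=w_0+2A\theta$ has $\vartheta(u)=\theta$ and $w(u)=w_0$. In particular, the stationary points of $\mathcal C_v$ correspond bijectively to the solutions of $w(u)=v$.

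Take two parameters $u,u'$, with images $\theta,\theta'$ under $\vartheta$. Strong monotonicity gives $(u-u')^T(\theta-\theta')\ge\|\theta-\theta'\|_A^2$. Also,

$$\|w(u)-w(u')\|_*^2=\|u-u'\|_*^2-4(u-u')^T(\theta-\theta')+4\|\theta-\theta'\|_A^2.$$

Therefore

$$\|\theta-\theta'\|_A\le\|u-u'\|_*,\qquad\|w(u)-w(u')\|_*\le\|u-u'\|_*.\tag{13}$$

By (7) and the definition of the normal cone,

$$\mathcal C_v(\theta')\ge\mathcal C_v(\theta)+(w(u)-v)^T(\theta'-\theta)-\tfrac12\|\theta'-\theta\|_A^2.\tag{14}$$

For every fixed $h\in\mathbb R^p$, the definition (8) gives

$$\int\varphi(w(u)+h)\,du\le\int\sup_{\theta\in\Omega_F}\varphi(u+h-2A\theta)\,du=W.\tag{15}$$

*Counting.* Put $\eta=\varepsilon/\sqrt\nu$, and let $B_r$ be the $\|\cdot\|_*$-ball of radius $r$ about the origin. Define

$$n_\varepsilon(v)=\frac{\operatorname{vol}\{u:\ \|w(u)-v\|_*\le(p+1)\eta\}}{\operatorname{vol}B_{p\eta}}.$$

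This is finite because $w(u)-u$ is bounded. By Tonelli's theorem and (15),

$$\mathbb E\,n_\varepsilon=\frac1{\operatorname{vol}B_{p\eta}}\int_{B_{(p+1)\eta}}\int\varphi(w(u)+h)\,du\,dh\le\Big(1+\frac1p\Big)^pW\le eW.$$

Every $\theta$ with $\operatorname{dist}(0,\partial\mathcal C_v(\theta))\le\varepsilon$ equals $\vartheta(u)$ for some $u$ in

$$Z=\{u:\ \|w(u)-v\|_*\le\eta\}.$$

Choose a maximal subset of $Z$ whose pairwise $\|\cdot\|_*$-distances exceed $2p\eta$. The balls of radius $p\eta$ about its points are disjoint. By (13), they lie in the set that defines $n_\varepsilon(v)$. Hence the subset has at most $n_\varepsilon(v)$ points.

Every $u\in Z$ lies within $2p\eta$ of one of these points $u'$. Applying (14) in both directions and using (13),

$$|\mathcal C_v(\vartheta(u))-\mathcal C_v(\vartheta(u'))|\le2p\eta^2+2p^2\eta^2\le4p^2\varepsilon^2/\nu.$$

This gives the required intervals.

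Finally, $w$ is differentiable almost everywhere by Rademacher's theorem, and $|\det Dw|\le1$ by (13). The area formula for Lipschitz maps (Federer, 1969, §3.2) and (15) give

$$\mathbb E\,\#w^{-1}(v)=\int\varphi(w(u))\,|\det Dw(u)|\,du\le W.\qquad∎$$

### C. Proof of Lemma 3.3

We use the maps of Section B with $A=HI$. Let $U$ be the set on which $w$ is differentiable with invertible derivative. By Rademacher's theorem and the area formula, $w(\mathbb R^p\setminus U)$ is a null set. Take $v$ outside it.

*Error bound.* The set $w^{-1}(v)$ is nonempty because $\mathcal C_v$ has a minimizer. It is compact because $w(u)-u$ is bounded, and discrete because it lies in $U$. Hence it is finite. There is also $c>0$ such that

$$\|w(u)-v\|\ge c\operatorname{dist}(u,w^{-1}(v))\qquad\text{for all }u.\tag{16}$$

Indeed, (16) holds near each preimage by invertibility of the derivative, for large $u$ by boundedness of $w(u)-u$, and on the remaining compact set by continuity.

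Given $\theta$, (6) provides $u$ with $\vartheta(u)=\theta^+$ and $\|w(u)-v\|\le2\gamma(\theta)$. By (16), (13) and (14), some stationary point $\theta^*$ satisfies

$$\|\theta^+-\theta^*\|=O(\gamma(\theta)),\qquad|\mathcal C_v(\theta^+)-\mathcal C_v(\theta^*)|=O(\gamma(\theta)^2),$$

with constants independent of $\theta$. Together with (6), this proves (9).

*Distinct values.* The set $U$ is a countable union of Borel sets $U_i$ on each of which $w$ is bi-Lipschitz (Federer, 1969, Lemma 3.2.2). For $v\in w(U_i)$, let $\theta_i(v)$ be the corresponding stationary point, and put $V_i(v)=\mathcal C_v(\theta_i(v))$. The map $\theta_i$ is Lipschitz. Applying (14) at $v$ and at $v'$ yields

$$V_i(v')-V_i(v)=-\theta_i(v)^T(v'-v)+O(\|v'-v\|^2),\qquad v,v'\in w(U_i).$$

Let $E_{ij}$ be the set on which $V_i$ and $V_j$ are both defined and equal. For $v,v'\in E_{ij}$, subtraction gives

$$(\theta_i(v)-\theta_j(v))^T(v'-v)=O(\|v'-v\|^2).$$

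If $v$ is a density point of $E_{ij}$, this forces $\theta_i(v)=\theta_j(v)$. Almost every point of $E_{ij}$ is a density point, and there are countably many pairs $(i,j)$. So for almost every $v$, stationary points with equal values coincide. ∎

### D. Proof of Theorem 3.4

Write $G_t=G(\theta^{(t)})$ and $C_t=\mathcal C_v(\theta^{(t)})$.

*(a)* By (5), $\sum_ts_tG_t\le\Delta_v$ and $\sum_ts_t=\infty$. Hence $\liminf G_t=0$.

Suppose that a limit point $\bar\theta$ has $G(\bar\theta)>0$. Choose $r,\delta>0$ such that $G\ge\delta$ at all feasible points within $2r$ of $\bar\theta$. Step $t$ has length at most $s_tD$. So the steps that start in this ball have total length at most $D\Delta_v/\delta$.

However, the run comes within $r$ of $\bar\theta$ infinitely often, and it leaves the ball of radius $2r$ infinitely often because $\liminf G_t=0$. Each such passage uses steps that start in the larger ball and have total length at least $r$. This is a contradiction.

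*(b)* Let $v$ be as in Lemma 3.3. All limit points are stationary by (a), and they have the same value because $C_t$ is monotone. Thus there is only one limit point $\theta^*$, and by compactness the run converges to it.

For large $t$, the stationary point that (9) assigns to $\theta^{(t)}$ must be $\theta^*$, since $\gamma(\theta^{(t)})\to0$. Put $\delta_t=C_t-\mathcal C_v(\theta^*)\ge0$. If $\rho_t\ge\rho>0$, then (5), (6) and (9) give, for large $t$,

$$\delta_{t+1}\le(1-\rho/c_v)\,\delta_t,\qquad\|\theta^{(t)}-\theta^*\|^2\le2Hc_v^2G_t\le2Hc_v^2\delta_t/\rho.$$

This is linear convergence.

*(c)* Fix $g>0$, and consider the iterations with $g/2<G_t\le g$. By (5), the intervals

$$I_t=(C_t-\rho_tG_t,\ C_t]$$

are disjoint. Let $y=(\theta^{(t)})^+$. By (6),

$$I_t\subset[\mathcal C_v(y),\ \mathcal C_v(y)+3g],\qquad\operatorname{dist}(0,\partial\mathcal C_v(y))\le\sqrt{8Hg}.$$

By Lemma 3.2, the union of the $I_t$ is covered by at most $n_{\sqrt{8Hg}}(v)$ intervals, each of length

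$$(64p^2H/\nu+3)\,g\le67p^2Hg/\nu.$$

Since $I_t$ has length at least $\rho_tg/2$,

$$\sum_{t:\ g/2<G_t\le g}\rho_t\le134\,p^2\,\frac H\nu\,n_{\sqrt{8Hg}}(v).\tag{17}$$

The right side does not depend on the run.

If $\gamma(\theta^{(t)})\ge\varepsilon$, then $G_t\ge\varepsilon^2/(2H)$. The range $[\varepsilon^2/(2H),HD^2]$ is covered by at most $2\log_2(2HD/\varepsilon)$ intervals $(g/2,g]$ with $g=2^{-j}HD^2$. By (5), the iterations with $G_t>HD^2$ have total margin at most $\Delta_v/(HD^2)$. Sum (17) over these values of $g$ and take expectations. Since $268e<730$, this proves (10). ∎

### E. Proof of Corollary 3.5

After scaling, $W$ is the integral in Theorem 3.1 for $B=2A\Omega_F/\sigma$. This integral increases with $B$ and is multiplicative over orthogonal products. For an interval of length $\ell$, it equals $1+\ell/\sqrt{2\pi}$.

Take $\nu=\sigma/(pD)\le H$ and $A=A_0+\nu I$. Enclose $B$ in the product of its projections onto each of the first $d$ eigenvectors of $A_0$ and onto their orthogonal complement. The $j$th interval has length at most $2(\kappa_j+\nu)D/\sigma$. It therefore contributes a factor of at most

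$$1+\kappa_jD/\sigma+1/p\le(1+\kappa_jD/\sigma)(1+1/p).$$

Let $P$ be the projection onto the complement. Then

$$\mathbb E\sup_{b\in PB}g^Tb\le\frac{2D}\sigma\|PA\|_F\le\frac{2D}\sigma\Big(\sum_{j>d}\kappa_j^2\Big)^{1/2}+2.$$

Theorem 3.1 now gives $W\le e^3\Phi$, while $H/\nu=pHD/\sigma$. This yields the first term of the minimum.

For the second term, take $A=HI$ and $\nu=H$, and enclose $B$ in a cube. This gives $W\le(1+HD/\sigma)^p$.

In both cases $\mathbb E\Delta_v\le\Delta_0+\sigma D\sqrt p$. The last summand contributes at most $\sqrt p$ to (10) and is absorbed in the constant. ∎

### F. Proof of Theorem 3.6

Trial points preserve (5), which is the only property of the run used in the proof of (10). If $\inf_t\rho_t>0$, then (5) gives $G_t\to0$ directly. The proof of Theorem 3.4(b) then shows linear convergence to a stationary point. It remains to exclude those that are not strict local minimizers.

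Let $v$ be as in Section C, and consider the Moreau envelope

$$E(x)=\min_{\theta\in\Omega_F}\big\{\mathcal C_v(\theta)+\|\theta-x\|_A^2\big\}.$$

Its minimizer is $\vartheta(v+2Ax)$, and $\nabla E(x)=w(v+2Ax)-v$. At a stationary point $\theta^*$, we have $E(\theta^*)=\mathcal C_v(\theta^*)$ and $\nabla E(\theta^*)=0$. Since $v+2A\theta^*\in U$, the function $E$ is twice differentiable at $\theta^*$, with a nonsingular symmetric Hessian.

If this Hessian is positive definite, then $\mathcal C_v\ge E$ on $\Omega_F$ shows that $\theta^*$ is a strict local minimizer.

Otherwise there are a unit vector $h$ and $c>0$ such that $E(\theta^*+\tau h)\le\mathcal C_v(\theta^*)-c\tau^2$ for all small $\tau>0$. Put

$$u_\tau=v+2A(\theta^*+\tau h),\qquad y_\tau=\vartheta(u_\tau),\qquad n_\tau=w(u_\tau)-v-\nabla\mathcal C_v(y_\tau).$$

Then $n_\tau\in N_F(y_\tau)$ and $\mathcal C_v(y_\tau)\le\mathcal C_v(\theta^*)-c\tau^2$. By (13), both $y_\tau-\theta^*$ and $w(u_\tau)-v$ are $O(\tau)$. So the point $q_\tau=y_\tau+n_\tau/H$ projects to $y_\tau$ and lies within $O(\tau)$ of $q^*=\theta^*-\nabla\mathcal C_v(\theta^*)/H$.

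Let $\|q-q_\tau\|\le\delta\tau$ with $\delta\le1$, and put $y=\Pi(q)$ and $n=H(q-y)$. Since $\Pi$ and $I-\Pi$ are nonexpansive, $\|y-y_\tau\|\le\delta\tau$ and $\nabla\mathcal C_v(y_\tau)+n=O(\tau)$. Also $n^T(y-y_\tau)\ge0$. Hence

$$\mathcal C_v(y)-\mathcal C_v(y_\tau)\le(\nabla\mathcal C_v(y_\tau)+n)^T(y-y_\tau)+\tfrac H2\delta^2\tau^2=O(\delta\tau^2).$$

For a sufficiently small fixed $\delta$, every such $q$ therefore has $\mathcal C_v(\Pi(q))<\mathcal C_v(\theta^*)$.

When $t$ is large and $\theta^{(t)}$ is near $\theta^*$, (9) gives $\|\theta^{(t)}-\theta^*\|\le c_v\tau_t$. The center of the Gaussian in (12) is then within $O(\tau_t)$ of $q_{\tau_t}$. So the conditional probability that the trial value is below $\mathcal C_v(\theta^*)$ is at least a positive constant.

By the conditional Borel–Cantelli lemma, such a trial occurs almost surely on the event $\theta^{(t)}\to\theta^*$. Monotonicity makes convergence to $\theta^*$ impossible after it, so this event has probability zero. There are only finitely many stationary points, and the claim follows. ∎

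### G. Proof of Lemma 4.1

Let $z'$ be a point toward which the rule places a finite endpoint. In both cases of the rule,

$$|f_m''(z')-f_m''(z_m)|\ge\min\{\alpha,1-\alpha\}|\chi|.$$

The function $f_m''$ is uniformly continuous on the closed unit neighborhood of $\{\theta^Tx_m:\theta\in\Omega_F\}$, and there are finitely many pairs $(m,\chi)$. Hence $|z'-z_m|\ge\delta$ for some fixed $\delta>0$. It follows that

$$\rho_t\ge\min\left\{1,\ \frac{\beta\delta}{D\max_m\|x_m\|}\right\}.$$

A tilt changes no second derivative, so it does not affect $\delta$.

The rule is unchanged when a loss is multiplied by a positive constant. For $f(z)=1-\tanh(\pm z)$, we have $|\chi|=4/(3\sqrt3)$ and $|f'''|\le2$. So we may take $\delta=\min\{\alpha,1-\alpha\}/3$. ∎

### H. Proof of Theorem 5.1

*The problem.* Write $\theta=(\xi,y)\in\mathbb R\times\mathbb R^{p-1}$ and $v=(v_0,v_y)$. Put $b=40a$. Define $\beta\in\mathbb R^{p-1}$ by $\beta_j=8a(2b)^{j-1}$ for $j\le d$ and $\beta_j=0$ otherwise. Then $\|\beta\|_1\le1/10$.

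Fix a smooth $1$-periodic function $f_0$ equal to $z^2/2$ on $[-1/4,1/4]$, and let $c_0=\max|f_0''|$. Define

$$\mathcal C(\theta)=\sum_{j\le d}b^2f_0(y_j/b)+\tfrac12\sum_{j>d}y_j^2+\xi\,\beta^Ty+\tfrac12(\mu+\|\beta\|^2)\xi^2.$$

This has the form (1), because $4\xi\beta^Ty=(\xi+\beta^Ty)^2-(\xi-\beta^Ty)^2$. For each coordinate we also include the two terms $\theta_i^2/2$ and $-\theta_i^2/2$. They cancel in $\mathcal C$, but they ensure $\nabla^2\mathcal S_t\succeq I$ for all blocks and domains.

Condition (4) holds with $H=cp$ for a suitable absolute constant $c\ge c_0+3$. Completing the square shows that we may take $A_0$ to be $c_0+1$ times the projection onto $y_1,\dots,y_d$.

*A nearly flat valley.* By Markov's inequality, $\|v\|\le a$ with probability at least $1/2$. Assume this, and put $R_0=v_0-\beta^Tv_y$, so that $|R_0|\le2a$. For $j=1,\dots,d$, let $n_j$ be an integer nearest to $R_{j-1}/(b\beta_j)$, and put $R_j=R_{j-1}-b\beta_jn_j$. Set $n_j=0$ for $j>d$. By induction,

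$$|R_j|\le2a(2b)^j,\qquad|bn_j|\le\tfrac14+\tfrac b2\le\tfrac38.$$

In particular, $\xi^*=R_d/\mu$ satisfies $|\xi^*|\le1/8$.

On the open cell where $|y_j-bn_j|<b/4$ for all $j\le d$, we have

$$\mathcal C_v=\tfrac12\|\zeta\|^2+\tfrac12\mu z^2+\text{const},\qquad\zeta=y-bn-v_y+\beta\xi,\qquad z=\xi-\xi^*.$$

There the gradient is $g=(\beta^T\zeta+\mu z,\ \zeta)$, so

$$\max\{\|\zeta\|,\ \mu|z|/2\}\le\|g\|\le2\|\zeta\|+\mu|z|.\tag{18}$$

Start at $\zeta=0$, $z=1/40$. On the ellipsoid $\|\zeta\|^2+\mu z^2\le\mu/1600$, we have $|\xi|\le3/20$ and $\|\zeta\|\le1/40$. If $d\ge1$, then $\mu\le1280a^2$, so also $\|\zeta\|\le a$. Hence the ellipsoid lies in the open cell and in $[-1/2,1/2]^p$.

By convexity and majorization, $\mathcal C_v\le\mathcal C_v(\theta^{(t)})$ on the segment from $\theta^{(t)}$ to $\theta^{(t+1)}$. The run therefore never leaves the ellipsoid.

*One step.* Use primes for the next iterate, and let $\ell$ be the length of the step. Strong convexity of $\mathcal S_t$ gives

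$$\ell\le\|\tilde\theta^{(t)}-\theta^{(t)}\|\le\|g\|<1/2.$$

Thus $\gamma=\|g\|$ and $\tilde\theta^{(t)}$ is interior to $\Omega_F$. Consequently $\|g\|\le H\|\tilde\theta^{(t)}-\theta^{(t)}\|$, and the objective decreases by at least

$$\tfrac12s_t\|\tilde\theta^{(t)}-\theta^{(t)}\|^2\ge\ell\|g\|/(2H).$$

Since $z^2-z'^2\le2|z|\ell$, we obtain

$$\|\zeta'\|^2\le\|\zeta\|^2+\ell\,\big(2\mu|z|-\|\zeta\|/H\big).\tag{19}$$

*Slow progress.* We prove by induction that $z\ne0$ and $\|\zeta\|\le44H\mu|z|$. This holds initially. If it holds at the current iterate, then (18) gives

$$\ell\le89H\mu|z|\le|z|/2,\tag{20}$$

so $|z'|\ge|z|/2>0$. There are two cases.

- If $\|\zeta\|\ge4H\mu|z|$, then (19) gives $\|\zeta'\|\le\|\zeta\|-\ell/(4H)$. Since $44H\mu\le1/(4H)$, this is at most $44H\mu(|z|-\ell)\le44H\mu|z'|$.
- If $\|\zeta\|<4H\mu|z|$, then $\ell\le9H\mu|z|$ by (18). Hence $\|\zeta'\|\le\|\zeta\|+2\ell\le22H\mu|z|\le44H\mu|z'|$.

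This completes the induction. By (20), each step multiplies $|z|$ by at least $1-89H\mu\ge e^{-178H\mu}$. With (18), we conclude that

$$\gamma(\theta^{(t)})\ge\frac\mu{80}\,e^{-178H\mu t}.\qquad∎$$
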